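# Vector Greedy Algorithms on Compact Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Vector Weak Greedy Algorithm of Lutoborski and Temlyakov expands finitely many elements of a Hilbert space along one sequence taken from a dictionary. We ask which compact sets it can expand in this way. For every nonincreasing weakness sequence we prove a necessary and sufficient condition on the set for convergence with respect to all dictionaries. The condition is the divergence of an explicit series. The partial sums of the same series give the exact order of the worst-case error on an element with a sparse representation. For example, the algorithm converges on the Sobolev ball $W^r_2(\mathbb T^d)$ if and only if $r\ge d/2$. It converges on the indicator functions of intervals $[0,x]$, and it can diverge on those of rectangles, even when every greedy step is exact.

## 1 Introduction

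This paper is about greedy expansions that serve a whole class of functions at once. Lutoborski and Temlyakov [8] introduced an algorithm which, given elements $f^1,\dots,f^N$ of a Hilbert space, selects a single sequence $\{\varphi_j\}$ from a dictionary. It produces expansions

$$f=\sum_{j=1}^\infty c_j(f)\varphi_j,\qquad \|f\|^2=\sum_{j=1}^\infty c_j(f)^2, \tag{1}$$

with linear functionals $c_j$, valid on the span of the $f^i$. Their motivating example was a Schmidt expansion common to a family of kernels that depend linearly on $N$ parameters.

Families that depend nonlinearly on a parameter, and smoothness classes, usually have infinite-dimensional span. The selection rule of [8] takes the largest correlation over the family and does not refer to $N$, so it applies to any compact set $K$. For which $K$ does it give (1), whatever the dictionary?

Compactness turns out not to be enough. The algorithm can be steered by very small elements of $K$, and infinitely many of them can keep a large residual alive forever. What matters is the growth of

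$$S_n(K)=\sup\Big\{\sum_{j=1}^n\sup_{f\in K}\langle f,u_j\rangle^2:\ u_1,\dots,u_n \text{ orthonormal}\Big\}.$$

For a constant weakness parameter $t\in(0,1]$ we prove that the algorithm converges on $K$ for all dictionaries if and only if

$$\sum_{n=2}^\infty\frac{\ln n}{n\,S_n(K)}=\infty. \tag{2}$$

This is a statement about each individual set. If (2) fails, then for every nonzero $f\in K$ there is a dictionary in which $f$ is a combination of 33 elements and the algorithm does not converge to $f$.

## 2 Greedy Algorithms on Compact Sets. Basic Notions

Let $H$ be a real separable infinite-dimensional Hilbert space. A dictionary $\mathcal D$ is a set of unit vectors with dense span. We write $\|f\|_{\mathcal D}:=\sup_{g\in\mathcal D}|\langle f,g\rangle|$ and denote by $\mathcal A_1(\mathcal D,M)$ the closed convex hull of $\{\pm Mg:g\in\mathcal D\}$.

Throughout, $K\subset H$ is a compact set containing a nonzero element. It defines the seminorm

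$$|u|_K:=\sup_{f\in K}|\langle f,u\rangle|.$$

By compactness, $|h_j|_K\to0$ for every orthonormal sequence $\{h_j\}$. Let a weakness sequence $\tau=\{t_n\}_{n\ge1}$, $0\le t_n\le1$, be fixed.

**Algorithm 1 (Vector Weak Greedy Algorithm on $K$, VWGA)** *Put $R_0:=I$. For $m\ge1$:*

1. *choose any $\varphi_m\in\mathcal D$ with*
$$\sup_{f\in K}|\langle R_{m-1}f,\varphi_m\rangle|\ge t_m\sup_{f\in K}\|R_{m-1}f\|_{\mathcal D};$$
2. *define the residuals $R_mf:=R_{m-1}f-\langle R_{m-1}f,\varphi_m\rangle\varphi_m$, $f\in H$;*
3. *define the approximants $G_mf:=f-R_mf$.*

For finite $K$ this is Algorithm 4 of [8]. A *realization* is any sequence $\{\varphi_m\}$ obeying these rules. We say that the VWGA *converges on $K$* if $R_mf\to0$ for all $f\in K$, all dictionaries and all realizations. The $R_m$ are linear contractions, so the convergence is then uniform on $K$.

We recall what is known. Jones [2] proved convergence for one element and $t_n=t>0$, and Temlyakov [10] treated general $\tau$. The following two theorems are closest to our subject.

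**Theorem 1 ([8])** *If $K$ is finite and $\sum t_n/n=\infty$, then the VWGA converges on $K$.*

**Theorem 2 ([7])** *If $\tau$ is nonincreasing and the algorithm converges on all one-point sets, then $\sum t_n/n=\infty$.*

For nonmonotone $\tau$ a criterion was found in [11], extended to finite families in [8], and recently put in closed form by Novikov [9]. Power rates of convergence for finite $K\subset\mathcal A_1(\mathcal D,M)$ were obtained in [8], [6], [12], with exponents that tend to zero as $N\to\infty$. For the sharp rate for one element see [4]. Greedy algorithms on compact sets are familiar from reduced basis methods [1]. Those use orthogonal projections, which removes the convergence problem (see the end of Section 5). We know of no earlier result on the VWGA for infinite $K$.

Call a system $\{u_j\}$ *Bessel* if $\sum_j\langle x,u_j\rangle^2\le\|x\|^2$ for all $x\in H$, and call $\sum_j|u_j|_K^2$ its *energy*. Then $S_n=S_n(K)$ is also the supremum of the energies of Bessel systems of $n$ elements. Indeed, the energy is convex, and every contraction $\mathbb R^n\to H$ is an average of two isometries. The sequence $S_n$ is nondecreasing and $S_1=\sup_{f\in K}\|f\|^2$. For $1\le m\le\infty$ put

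$$\Phi_m=\Phi_m(K,\tau):=\sum_{k,n=1}^m\frac{t_kt_n}{k\,n\,S_{\max(k,n)}}.$$

Our main result is the following criterion.

**Theorem 3** *Let $\tau$ be nonincreasing and let $K$ be a compact set not contained in a one-dimensional subspace. The VWGA converges on $K$ if and only if $\Phi_\infty=\infty$, that is,*

$$\sum_{n=1}^\infty\frac{t_n}{n\,S_n(K)}\sum_{k=1}^n\frac{t_k}{k}=\infty. \tag{3}$$

*Condition (3) is sufficient for every $\tau$ and every compact $K$.*

For finite $K$ the $S_n$ are bounded, and (3) is the condition of Theorems 1 and 2. For $t_n=t>0$ it is (2). Theorem 3 has a quantitative form.

**Theorem 4** *For any $\tau$, $K$, $\mathcal D$, any realization and any nonzero $f\in K\cap\mathcal A_1(\mathcal D,M)$,*

$$\|R_mf\|\le 24\,\frac{M}{\|f\|}\,\Phi_m^{-1/2}.$$

**Theorem 5** *Let $K$ be as in Theorem 3 and let $0\ne f\in K$. There is $c=c(K,f)>0$ with the following property. For each nonincreasing $\tau$ and each $1\le m\le\infty$ with $\Phi_m<\infty$, there are a dictionary $\mathcal D$ and a realization of the VWGA on $K$ such that*

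$$\|R_nf\|\ge c\,(1+\Phi_m)^{-1/2}\qquad\text{for all finite } n\le m.$$

*Moreover, $f\in\mathcal A_1(\mathcal D,2\|f\|)$, and $f$ is a linear combination of 33 elements of $\mathcal D$.*

The case $m=\infty$ is the necessity part of Theorem 3. Let $E_m(f,K,\tau)$ be the supremum of $\|R_mf\|$ over all dictionaries with $f\in\mathcal A_1(\mathcal D,2\|f\|)$ and all realizations. Under the assumptions of Theorem 5 we obtain

$$E_m(f,K,\tau)\asymp(1+\Phi_m(K,\tau))^{-1/2}, \tag{4}$$

with constants independent of $m$ and $\tau$. In (4) only $f$, and not all of $K$, is required to lie in $\mathcal A_1$, and the worst dictionary may depend on $m$. Monotonicity of $\tau$ cannot be dropped from the necessity part, even for finite $K$ (see [8], [9]).

## 3 Convergence of the VWGA

Theorem 4 and the sufficiency part of Theorem 3 follow from two lemmas. Fix a realization and put $\psi_n:=R_{n-1}^*\varphi_n$ and $a_n:=|\psi_n|_K$. For every $x\in H$,

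$$\|R_mx\|^2=\|x\|^2-\sum_{n=1}^m\langle x,\psi_n\rangle^2.$$

Thus $\{\psi_n\}$ is Bessel. This fact and the selection rule give

$$\sigma_n:=\sum_{j=1}^na_j^2\le S_n,\qquad t_n\|R_{n-1}f\|_{\mathcal D}\le a_n\quad(f\in K). \tag{5}$$

For $x\in\mathbb R^m$ put

$$\|x\|_*^2:=\sum_{k,n=1}^m\frac{x_kx_n}{S_{\max(k,n)}}.$$

This is a nonnegative combination of the squares $(x_1+\dots+x_j)^2$, so $\|\cdot\|_*$ is a seminorm. It is monotone on nonnegative vectors, and $\Phi_m=\|\{t_n/n\}\|_*^2$.

**Lemma 1** *If $y_n\ge0$, then $\|\{a_ny_n\}\|_*\le2\|y\|_{\ell_2}$.*

*Proof.* We may discard the indices with $a_n=0$. Comparison with integrals gives

$$\sum_k\frac{a_na_k}{\sigma_{\max(k,n)}}\,\frac{a_k}{\sigma_k^{1/2}}
=\frac{a_n}{\sigma_n}\sum_{k\le n}\frac{a_k^2}{\sigma_k^{1/2}}+a_n\sum_{k>n}\frac{a_k^2}{\sigma_k^{3/2}}\le\frac{4a_n}{\sigma_n^{1/2}}.$$

By the Schur test the matrix $(a_ka_n/\sigma_{\max(k,n)})$ has norm at most 4. It remains to use $\sigma_n\le S_n$. $\square$

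For $f\in K$ write $r_n:=\|R_nf\|^2$ and $c_n:=\langle f,\psi_n\rangle$, so that $c_n^2=r_{n-1}-r_n$.

**Lemma 2** *Let $f\ne0$, $A\ge1$, $M\ge\|f\|$, and suppose that*

$$t_nr_{n-1}\le A\,a_n\Big(M+\sum_{j<n}|c_j|\Big),\qquad n=1,\dots,m. \tag{6}$$

*Then $(r_m\Phi_m)^{1/2}\le24AM/\|f\|$.*

*Proof.* We may assume $r_m>0$. Put $\mu_n:=\max_{j\le n}j^{1/4}r_{j-1}$. Call $n\le m$ *good* if $\mu_n=n^{1/4}r_{n-1}$, and *bad* otherwise. For bad $n$ we have $\mu_n=\mu_{n-1}$. For good $n\ge2$ we have $\mu_n\le(n/(n-1))^{1/4}\mu_{n-1}$. Since $\mu_1=r_0$ and $\mu_m\ge m^{1/4}r_m$,

$$\sum_{n\text{ bad}}\frac1n\le\sum_{n\text{ bad}}\ln\frac n{n-1}\le4\ln\frac{r_0}{r_m}\le4\Big(\frac{r_0}{r_m}\Big)^{1/2}.$$

As $S_1\ge r_0$, the bad part of the vector $\{t_n/n\}$ has seminorm at most $4r_m^{-1/2}$.

Put $z_1:=(M+|c_1|)/r_0$ and $z_j:=|c_j|/r_{j-1}$ for $2\le j\le m$. From

$$\sum_{j=1}^m\frac{c_j^2}{r_{j-1}^2}\le\sum_{j=1}^m\Big(\frac1{r_j}-\frac1{r_{j-1}}\Big)\le\frac1{r_m}$$

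we get $\|z\|_{\ell_2}\le r_m^{-1/2}+M/r_0\le2(M/\|f\|)r_m^{-1/2}$.

If $n$ is good, then $1/r_{n-1}\le(n/j)^{1/4}/r_{j-1}$ for $j\le n$. Hence (6) gives

$$\frac{t_n}n\le A\,a_ny_n,\qquad y_n:=n^{-3/4}\sum_{j\le n}j^{-1/4}z_j.$$

We have $\sum_{j\le n}j^{-3/4}\le4n^{1/4}$ and $\sum_{n\ge j}n^{-5/4}\le5j^{-1/4}$. So the Schur test with weights $j^{-1/2}$ yields the Hardy inequality $\|y\|_{\ell_2}\le5\|z\|_{\ell_2}$. By Lemma 1 the good part of $\{t_n/n\}$ has seminorm at most $20A(M/\|f\|)r_m^{-1/2}$. Adding the two parts proves the lemma. $\square$

*Proof of Theorem 4 and of sufficiency in Theorem 3.* Let $g\in\mathcal A_1(\mathcal D,M)$. Take the inner product of $R_{n-1}f=(f-g)+g-\sum_{j<n}c_j\varphi_j$ with $R_{n-1}f$. As in the scalar theory [2], [10], this gives

$$r_{n-1}\le\|f\|\,\|f-g\|+\|R_{n-1}f\|_{\mathcal D}\Big(M+\sum_{j<n}|c_j|\Big). \tag{7}$$

For $g=f$, (5) and (7) give (6) with $A=1$. This proves Theorem 4.

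Now let $f\in K$ satisfy $r_n\ge\delta>0$ for all $n$. Choose $g\in\operatorname{span}\mathcal D$ with $\|f\|\,\|f-g\|\le\delta/2$, and $M\ge\|f\|$ with $g\in\mathcal A_1(\mathcal D,M)$. Then (6) holds for all $n$ with $A=2$. By Lemma 2, $\Phi_\infty<\infty$. $\square$

## 4 Divergence of the VWGA

In this section we prove Theorem 5. Many consecutive projections can turn a vector through a right angle with little loss of length. This known device is used, for instance, in the divergence examples of [7] and [5]. Such projections remove very little, so they are far from greedy.

We pair each of them with a second direction on which some other element of $K$ has a much larger coefficient. A suitable orthonormal basis of the resulting plane then gives two legitimate greedy steps. The numbers $S_n$ measure the supply of these second directions.

We use Tomczak-Jaegermann's theorem that the 2-summing norm of an operator of rank $n$ is attained on $n$ vectors up to a factor 2. For the operator $u\mapsto\langle\cdot,u\rangle\in C(K)$ it reads as follows.

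**Theorem 6 ([13])** *Let $E\subset H$ be a subspace of dimension $n$. The energy of any Bessel system in $E$ is at most 4 times the supremum of the energies of Bessel systems of $n$ elements in $E$.*

The first lemma combines nearly extremal systems of all sizes. Put $\Lambda:=129$.

**Lemma 3** *Let $h$ be a unit vector with $K\not\subset\mathbb Rh$. There are constants $b,B>0$, an orthogonal decomposition $h^\perp=H_1\oplus H_2\oplus H_3$ with $H_2,H_3$ infinite-dimensional, integers $1=N_0<N_1<\cdots$, and systems $Y_\nu\subset H_1$ of $N_\nu$ elements such that*

- (a) *$S_n\le B\Lambda^\nu$ for $n<N_{\nu+1}$;*
- (b) *$Y_\nu$ has energy at least $b\Lambda^\nu$;*
- (c) *$\sum_\nu\sum_{y\in Y_\nu}\langle x,y\rangle^2\le\|x\|^2/4$ for all $x\in H$.*

*The sequence $\{N_\nu\}$ may be finite. In that case the term after the last one is understood to be $\infty$.*

*Proof.* Take a unit vector $u\perp h$ with $|u|_K>0$. Take an orthonormal sequence $\{h_j\}$, orthogonal to $h$ and $u$, with $\Gamma:=|h|_K+\sum|h_j|_K<\infty$. Let $H_2$ and $H_3$ be the closed spans of its odd and even terms, and let $H_1:=h^\perp\ominus(H_2\oplus H_3)$.

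Let $s_n$ be the supremum of the energies of Bessel systems of $n$ elements in $H_1$. Minkowski's inequality gives $S_n^{1/2}\le s_n^{1/2}+\Gamma$. Since $s_n\ge|u|_K^2$, we have $S_n\le Cs_n$ with $C$ independent of $n$. Let $N_\nu$ be the least $n$ with $s_n\ge\Lambda^\nu s_1$. Then (a) holds. The sequence $s_n$ is subadditive, so $s_{N_\nu}\le2\Lambda^\nu s_1$. In particular the $N_\nu$ increase strictly.

We construct inductively mutually orthogonal Bessel systems in $H_1$, the $\nu$th having $N_\nu$ elements and energy at least $\Lambda^\nu s_1/4$. Let $E$ be the span of the systems with indices less than $\nu$. By Theorem 6 and subadditivity, any Bessel system in $E$ has energy at most

$$4\sum_{j<\nu}s_{N_j}\le\frac{8\Lambda^\nu s_1}{\Lambda-1}=\frac{\Lambda^\nu s_1}{16}.$$

Take a Bessel system of $N_\nu$ elements in $H_1$ with energy at least $\frac9{16}\Lambda^\nu s_1$. Its projections onto $E$ and $H_1\ominus E$ are Bessel. By Minkowski's inequality the second has energy at least $(\frac34-\frac14)^2\Lambda^\nu s_1$, as required.

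The union of these systems is Bessel. Dividing all vectors by 2 gives (b) and (c) with $b=s_1/16$. $\square$

**Lemma 4** *Let $|y|_K=1$, $\alpha>0$ and $|\xi|_K\le\alpha/10$. There are $\gamma\in\mathbb R$ and $\mu\in(0,3\alpha]$ such that*

$$|\mu\cos\gamma\,y+\sin\gamma\,\xi|_K=|-\mu\sin\gamma\,y+\cos\gamma\,\xi|_K=\alpha.$$

*Proof.* Fix $\gamma\in[\pi/6,\pi/3]$. Each of the two expressions is a convex function of $\mu\ge0$ which is less than $\alpha$ at zero and tends to infinity. So they take the value $\alpha$ at unique points $\mu_1(\gamma)$ and $\mu_2(\gamma)$, which depend continuously on $\gamma$. Both $\mu_1\cos\gamma$ and $\mu_2\sin\gamma$ lie in $[0.9\alpha,1.1\alpha]$. Hence $\mu_1<\mu_2$ at $\pi/6$ and $\mu_1>\mu_2$ at $\pi/3$. At some intermediate point $\mu_1=\mu_2\le2.2\alpha$. $\square$

The next lemma is a variant of Schur's theorem on extension to an orthonormal system (see [3]).

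**Lemma 5** *Let $u_i\in H_1$ satisfy $\sum_i\langle x,u_i\rangle^2\le\|x\|^2/4$ for all $x$, and let $\delta_1\ge\delta_2\ge\dots>0$. There is an orthonormal system $\{\zeta_i\}\subset H_1\oplus H_3$ with $|\zeta_i-u_i|_K\le\delta_i$.*

*Proof.* The Gram matrix $G$ of $\{u_i\}$ has norm at most $1/4$. So $(I-G)^{1/2}$ is an isomorphism of $\ell_2$ over the index set, which may be finite. Let $b_i$ be its columns, and let $F_i$ be the closed span of $\{b_j:j\ge i\}$. Each $F_{i+1}$ has codimension one in $F_i$, and $\bigcap F_i=\{0\}$. Therefore unit vectors $o_i\in F_i\ominus F_{i+1}$ form an orthonormal basis, and $b_i$ lies in the closed span of $\{o_j:j\ge i\}$.

Choose an isometry $U$ into $H_3$ with $|Uo_j|_K\le2^{-j}\delta_j$. Since $\|b_i\|\le1$, we have $|Ub_i|_K\le\delta_i$. The vectors $\zeta_i:=u_i+Ub_i$ have Gram matrix $G+(I-G)=I$. $\square$

*Proof of Theorem 5.* By scaling we may assume $S_1=1$. Apply Lemma 3 with $h:=f/\|f\|$.

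**Step 1. Parameters.** Let $L$ be the least positive integer with $16^L\ge m$, and let $L=\infty$ if $m=\infty$. The construction has one *stage* for each positive integer $l\le L$. Put

$$\bar t_l:=t_{16^{l-1}},\qquad J_\nu:=\{l\le L:\ N_\nu\le16^l<N_{\nu+1}\},$$

$$\Delta_\nu:=\sum_{l\in J_\nu}\bar t_l,\qquad \Psi:=1+\sum_\nu\Lambda^{-\nu}\Delta_\nu^2.$$

Let $I_1:=\{1\}$ and $I_l:=(16^{l-2},16^{l-1}]$ for $l\ge2$. These sets are disjoint and lie in $[1,m]$. By monotonicity, $\bar t_l\le\sum_{n\in I_l}t_n/n$. Keep in $\Phi_m$ only the terms whose two indices lie in the same set $\bigcup_{l\in J_\nu}I_l$. Then (a) gives

$$\Psi\le1+B\Phi_m. \tag{8}$$

For $l\in J_\nu$ put $\kappa_l:=\bar t_l\Delta_\nu\Lambda^{-\nu}/\Psi$, so that $\sum\kappa_l\le1$. With the convention $2/0=\infty$, define

$$p_l:=\min(2^l,\lfloor2/\kappa_l\rfloor),\qquad\rho_l:=\max(\bar t_l,1/p_l)\le1.$$

Then $1/p_l\le2^{-l}+\kappa_l$. Also $p_l\bar t_l^{\,2}\le2\Lambda^\nu\Psi\,\bar t_l/\Delta_\nu$ whenever $\bar t_l>0$. Consequently

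$$2\le p_l\le2^l,\qquad\sum_l\frac1{p_l}\le2,\qquad\sum_{l\in J_\nu}p_l\rho_l^2\le4\Lambda^\nu\Psi. \tag{9}$$

Finally put

$$\eta:=\min\Big(\frac16,\frac{\sqrt b}{2000}\Big)\Psi^{-1/2},\qquad\varepsilon_l:=\frac{\eta4^{-l}}{p_l},\qquad\theta_l:=\frac{\pi}{2p_l}.$$

**Step 2. A slow sequence of projections.** In $H_2$ choose unit vectors $h'$ and $v_l$ ($1\le l\le L$), and subspaces $Z_{l,q}$ ($1\le q\le p_l$) of dimension $16^l-1$, all mutually orthogonal. We build them from terms of an orthonormal sequence whose $K$-seminorms have sum at most $\eta$. We take these terms so small that

$$|v_l|_K\le\eta/p_l,\qquad |z|_K\le\varepsilon_l\|z\|\quad(z\in Z_{l,q}).$$

Put $v_0:=\eta h+(1-\eta^2)^{1/2}h'$. Let $X$ be the closed span of $v_0$, the $v_l$ and the $Z_{l,q}$. Then

$$|x|_K\le2\eta\|x\|,\qquad x\in X. \tag{10}$$

For $0\le q\le p_l$ define the orthonormal pair

$$x_{l,q}:=\cos(q\theta_l)v_{l-1}+\sin(q\theta_l)v_l,\qquad w_{l,q}:=\sin(q\theta_l)v_{l-1}-\cos(q\theta_l)v_l.$$

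For $q\ge1$ choose an orthonormal basis of $\mathbb Rw_{l,q}\oplus Z_{l,q}$ all of whose $16^l$ elements have the form $4^{-l}w_{l,q}+z$ with $z\in Z_{l,q}$. We call this basis the *block* $(l,q)$.

List the elements of all blocks as $e_1,e_2,\dots$, taking the blocks in lexicographic order, and let $l(i)$ be the stage of $e_i$. The $e_i$ span a dense subspace of $X$. For elements of different blocks,

$$|\langle e_i,e_k\rangle|\le4^{-l(i)-l(k)}. \tag{11}$$

Define $T_0:=I$, $T_ix:=T_{i-1}x-\langle T_{i-1}x,e_i\rangle e_i$, and $\xi_i:=T_{i-1}^*e_i$. The $T_i$ and their adjoints are contractions that preserve $X$.

A complete block acts as the orthogonal projection onto $(\mathbb Rw_{l,q}\oplus Z_{l,q})^\perp$. Note that $x_{l,p_l}=v_l=x_{l+1,0}$. By induction, if $e_i$ is the last element of block $(l,q)$, then:

- $T_i$ and $T_i^*$ fix the $v_{l'}$ with $l'>l$ and all vectors in the spaces $Z$ of later blocks;
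- $T_iX$ is the closed span of these vectors and $x_{l,q}$;
- $T_iv_0$ is $x_{l,q}$ multiplied by one factor $\cos\theta_{l'}$ for each completed block $(l',q')$.

Since $\cos\theta\ge e^{-\theta^2}$ on $[0,\pi/4]$, (9) gives for such $i$

$$\|T_iv_0\|\ge e^{-\pi^2/2}\ge e^{-5}. \tag{12}$$

For $k>i$ let $\sigma(i,k)$ be the sum of $\varepsilon_{l'}$ over the blocks $(l',q')$ from that of $e_i$ inclusive to that of $e_k$ exclusive. We claim that, with $l=l(i)$,

$$|\xi_i|_K\le6\varepsilon_l, \tag{13}$$

$$|T_{i-1}^*e_k|_K\le8\eta4^{-l}\qquad(k<i), \tag{14}$$

$$|T_{i-1}^*e_k-\xi_k|_K\le6\sigma(i,k)\qquad(k>i). \tag{15}$$

To prove (13), let $e_i=4^{-l}w_{l,q}+z$, and let $T$ be the operator reached at the beginning of its block. Then $\xi_i=T^*e_i=4^{-l}T^*w_{l,q}+z$. We have

$$w_{l,q}=\sin\theta_l\,x_{l,q-1}+\cos\theta_l\,w_{l,q-1}.$$

Here $T^*w_{l,q-1}$ equals $0$ if $q\ge2$, and $-v_l$ if $q=1$. By (10),

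$$|\xi_i|_K\le4^{-l}(2\eta\theta_l+\eta/p_l)+\varepsilon_l=(\pi+2)\varepsilon_l.$$

In (14) the left side vanishes if $e_k$ is in the block of $e_i$. Suppose $e_k$ belongs to an earlier block $(l',q')$. The range of $T_{i-1}$ is orthogonal to $Z_{l',q'}$ and to $v_0,\dots,v_{l-2}$. So $T_{i-1}^*e_k=4^{-l'}T_{i-1}^*w_{l',q'}$, and this is zero unless $l'\ge l-1$. Now use (10).

For (15), the identity $T_j^*e_k=T_{j-1}^*e_k-\langle e_j,e_k\rangle\xi_j$ gives

$$T_{i-1}^*e_k-\xi_k=\sum_{j=i}^{k-1}\langle e_j,e_k\rangle\xi_j.$$

The block of $e_k$ contributes nothing. By (11) and (13), an earlier block of stage $l'$ contributes at most $6\varepsilon_{l'}$.

**Step 3. The dictionary.** Choose a strictly decreasing sequence $\{\beta_i\}$ such that, for $e_i$ in block $(l,q)$,

$$100(2p_l-q+\tfrac12)\varepsilon_l\le\beta_i\le100(2p_l-q+1)\varepsilon_l.$$

The interval of block $(l,q)$ lies above that of the next block by at least $50\varepsilon_l$. Therefore

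$$100\eta4^{-l(i)}\le\beta_i\le200\eta4^{-l(i)},\qquad\beta_i-\beta_k\ge50\sigma(i,k)\quad(k>i). \tag{16}$$

Put $\alpha_i:=\rho_{l(i)}\beta_i$. Then $\alpha_i\ge100\varepsilon_{l(i)}\ge10|\xi_i|_K$.

Give each index $i$ of stage $l$ the *weight* $(600\rho_l\eta4^{-l})^2$, which is at least $(3\alpha_i)^2$. By (9), the indices with $l(i)\in J_\nu$ have total weight

$$600^2\eta^2\sum_{l\in J_\nu}p_l\rho_l^2\le b\Lambda^\nu/2.$$

Each of these weights occurs at least $16^l\ge N_\nu$ times, so each is at most $b\Lambda^\nu/(2N_\nu)$.

Assign these indices one after another to elements $y\in Y_\nu$, keeping the total weight assigned to $y$ at most $|y|_K^2$. This is always possible. By (b), the unused capacity of $Y_\nu$ never falls below $b\Lambda^\nu/2$, so one of its $N_\nu$ elements has room for the next index.

If $i$ is assigned to $y$, apply Lemma 4 to $y/|y|_K$, $\alpha_i$ and $\xi_i$. We obtain $\gamma_i$ and $\mu_i\le3\alpha_i$. The vector $u_i:=\mu_iy/|y|_K$ satisfies

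$$|\cos\gamma_i\,u_i+\sin\gamma_i\,\xi_i|_K=|-\sin\gamma_i\,u_i+\cos\gamma_i\,\xi_i|_K=\alpha_i. \tag{17}$$

The assignment rule and (c) give $\sum_i\langle x,u_i\rangle^2\le\|x\|^2/4$.

Put $\omega_i:=\min(\varepsilon_{l(i)},\beta_i-\beta_{i+1})$, omitting the second entry if $i$ is the last index. Choose a positive nonincreasing sequence $\delta_i\le\rho_{l(i)}\omega_i/2$, and take $\{\zeta_i\}$ from Lemma 5. The $\zeta_i$ are orthogonal to $X$ and to $f$. The *$i$th pair* consists of the orthonormal vectors

$$g_i:=\cos\gamma_i\,\zeta_i+\sin\gamma_i\,e_i,\qquad g_i':=-\sin\gamma_i\,\zeta_i+\cos\gamma_i\,e_i.$$

The nonzero vector $f':=f-\eta\|f\|v_0$ is orthogonal to all pairs. Let $\mathcal E$ be an orthonormal basis of the orthogonal complement of all pairs, chosen to contain $f'/\|f'\|$. Then

$$\mathcal D:=\{g_i,g_i'\}_i\cup\mathcal E$$

is a dictionary.

The vector $v_0=w_{1,p_1}$ is one quarter of the sum of the 16 elements of block $(1,p_1)$, and $e_i=\sin\gamma_i\,g_i+\cos\gamma_i\,g_i'$. So $f$ is a combination of 33 elements of $\mathcal D$. The absolute values of its coefficients have sum at most $(1+4\sqrt2\,\eta)\|f\|\le2\|f\|$.

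**Step 4. The realization.** If $R$ is the current residual operator, call $|R^*g|_K$ the *score* of $g\in\mathcal D$. The selection rule says that the score of $\varphi_n$ is at least $t_n$ times every score. We plan to use the pairs in order, taking first in each pair a member with the larger score. For the moment we ignore $\mathcal E$.

Using both members of pair $j$ projects away $e_j$ and $\zeta_j$. So after $i-1$ pairs,

$$R^*e_k=T_{i-1}^*e_k\ \text{ for all }k,\qquad R^*\zeta_k=0\ \text{ for }k<i,\qquad R^*\zeta_k=\zeta_k\ \text{ for }k\ge i.$$

Let $l=l(i)$. By (17), both scores in pair $i$ differ from $\alpha_i$ by at most $\delta_i$. Hence they lie between $\rho_l(\beta_i-\omega_i/2)$ and $201\eta4^{-l}$.

Using one member of pair $i$ makes its score zero and leaves the score of its partner unchanged. It changes a score in pair $k\ne i$ by at most $201\eta4^{-l}|\langle e_i,e_k\rangle|$. By (11) this is always at most $13\eta4^{-l}$. For $k>i$ it is at most $26\sigma(i,k)$: it vanishes within a block, and otherwise it is at most $201p_l16^{-l}\varepsilon_l\le26\varepsilon_l$.

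By (14)–(17), before each of the two steps of pair $i$ the scores in pair $k$ are therefore at most

$$\begin{cases}
21\eta4^{-l}\le\beta_i-\varepsilon_l, & k<i,\\
\beta_k+\delta_k\le\beta_{i+1}+\delta_i, & k>i,\ \text{same block},\\
\beta_k+\delta_k+32\sigma(i,k)\le\beta_i-18\varepsilon_l+\delta_i, & k>i,\ \text{later block}.
\end{cases}$$

All three bounds are at most $\beta_i-\omega_i/2$. Thus each planned element of stage $l$ has, at its turn, a positive score which is at least $\rho_l$ times the score of every member of every pair.

An element $g\in\mathcal E$ has score $|g|_K$ until it is used, and zero afterwards. Using it changes no other score. Only finitely many elements of $\mathcal E$ have scores above a given positive number. Before each planned step we use, in decreasing order of score, all elements of $\mathcal E$ whose scores exceed that of the planned element.

Now every step made during stage $l$ satisfies the selection rule with $\rho_l$ in place of $t_n$. Such a step has number $n\ge16^{l-1}$, so $t_n\le\bar t_l\le\rho_l$. We have obtained a realization of the VWGA. If $L<\infty$, it has made more than $m$ steps by the end of stage $L$. We then continue with elements of maximal score, which exist because there are only finitely many pairs.

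At the end of each block, the component of the residual of $f$ in $X$ is $\eta\|f\|T_iv_0$. The norms of the residuals do not increase. Hence (12) gives $\|R_nf\|\ge e^{-5}\eta\|f\|$ for all finite $n\le m$. Together with (8), this proves Theorem 5 and completes the proof of Theorem 3. $\square$

## 5 Rate of Approximation on Function Classes

In this section $t_n=t\in(0,1]$. Suppose that $S_n(K)\asymp(\ln n)^a$ for $n\ge2$, and that $K$ is not contained in a one-dimensional subspace. By (4), for every nonzero $f\in K$ and large $m$,

$$E_m(f,K,\tau)\asymp\begin{cases}(\ln m)^{a/2-1},&0\le a<2,\\(\ln\ln m)^{-1/2},&a=2.\end{cases} \tag{18}$$

If $S_n\ge c(\ln n)^a$ with $a>2$, then convergence fails by Theorem 3.

**Sequences.** Let $K=\{0,f^1,f^2,\dots\}$ with $\|f^i\|\downarrow0$. The $n$ suprema in the definition of $S_n$ are attained on at most $n$ of the $f^i$. So $S_n\le\sum_{i\le n}\|f^i\|^2$, with equality for orthogonal $f^i$.

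Thus Theorem 1 with constant $t$ extends to all sequences with $\|f^i\|^2=O(i^{-1}\ln i)$. It fails for every orthogonal sequence with $\|f^i\|^2\asymp i^{-1}(\ln i)^{1+\epsilon}$, $\epsilon>0$.

Formula (18) is informative already for two linearly independent elements. If both lie in $\mathcal A_1(\mathcal D,M)$, the error decays like a power of $m$ by [8, Theorem 8]. If only the first is required to do so, its worst-case error has exact order $1/\ln m$.

**Ellipsoids.** Let $K$ be an ellipsoid with semiaxes $\lambda_i\downarrow0$. The energy of a Bessel system of $n$ elements has the form $\sum\lambda_i^2b_i$ with $0\le b_i\le1$ and $\sum b_i\le n$. Hence $S_n=\sum_{i\le n}\lambda_i^2$. For the unit ball of $W_2^r(\mathbb T^d)$, $r>0$, in $L_2(\mathbb T^d)$ we have $\lambda_i\asymp i^{-r/d}$.

**Corollary 1** *The VWGA converges on the unit ball of $W_2^r(\mathbb T^d)$ if and only if $r\ge d/2$. The order of $E_m$ is $(\ln m)^{-1}$ for $r>d/2$, and $(\ln m)^{-1/2}$ for $r=d/2$.*

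**Widths.** Let $d_n=d_n(K)$ be the Kolmogorov widths of $K$ in $H$.

**Lemma 6** *We have*

$$\sum_{j<n}d_j^2\le S_n,\qquad S_{2^k}^{1/2}\le4\Big(d_0+\sum_{j=0}^k2^{j/2}d_{2^j}\Big).$$

*Proof.* Given $u_1,\dots,u_j$, there is a unit vector $u_{j+1}$ orthogonal to them with $|u_{j+1}|_K\ge d_j$. This proves the first inequality.

For the second, take nested subspaces $V_j$ with $\dim V_j\le2^{j+1}$ that approximate $K$ within $2d_{2^j}$. For an orthogonal projection $P$ and a Bessel system of $2^k$ elements,

$$\sum_i|Pu_i|_K^2\le\min(\operatorname{rank}P,2^k)\,\sup_{f\in K}\|Pf\|^2.$$

Apply this to the projections onto $V_0$, $V_j\ominus V_{j-1}$ ($1\le j\le k$) and $V_k^\perp$, and use Minkowski's inequality. $\square$

**Corollary 2** *The VWGA converges on every $K$ with $d_n=O(n^{-1/2})$. It converges on no $K$ with $d_n\ge cn^{-r}$, $r<1/2$. For each $\epsilon>0$ it fails to converge on some $K$ with $d_n=O(n^{-1/2}\ln^\epsilon n)$.*

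*Proof.* In the first case $S_n=O(\ln^2n)$, and in the second $S_n\ge c'n^{1-2r}$.

For the last claim, split an orthonormal basis into groups of $2^j$ vectors, $j\ge1$, with projections $P_j$. Put

$$K:=\{f:\ \|P_jf\|\le2^{-j/2}j^\epsilon\ \text{ for all }j\}.$$

Its widths are as stated. Let $n=2^{k+1}$. The normalized rows $u_i$ of a Hadamard matrix on the first $n$ coordinates satisfy $\|P_ju_i\|=(2^j/n)^{1/2}$ for $j\le k$. Hence $S_n\ge(\sum_{j\le k}j^\epsilon)^2\ge c(\ln n)^{2+2\epsilon}$. $\square$

**Indicator functions.** Let $K_d\subset L_2([0,1]^d)$ consist of the indicator functions of the boxes $[0,x_1]\times\dots\times[0,x_d]$, $x\in[0,1]^d$.

**Corollary 3** *The VWGA converges on $K_1$, with $E_m\asymp(\ln\ln m)^{-1/2}$. It does not converge on $K_d$ for $d\ge2$.*

*Proof.* The triangular $q\times q$ matrix of ones has singular values

$$\Big(2\sin\frac{(2k-1)\pi}{4q+2}\Big)^{-1}\ge\frac q{\pi k},\qquad k=1,\dots,q.$$

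Let $A:\mathbb R^{q^d}\to L_2$ map the standard basis to the indicators with $x\in\{1/q,\dots,1\}^d$. Up to an isometry, $A$ is $q^{-d/2}$ times the $d$th tensor power of this matrix. So $\operatorname{tr}|A|\ge q^{d/2}(\pi^{-1}\ln q)^d$.

Write $A=U|A|$, and let $\{u_j\}$ be the image of the standard basis under the isometry $U$. Then $\sum_j|u_j|_{K_d}\ge\operatorname{tr}|A|$. By Cauchy's inequality, $S_{q^d}(K_d)\ge(\pi^{-1}\ln q)^{2d}$. This settles $d\ge2$.

For $d=1$, approximation by step functions gives $d_n=O(n^{-1/2})$. With Lemma 6 we get $S_n(K_1)\asymp\ln^2n$, and (18) applies. $\square$

We conclude with a comparison to the orthogonal algorithm VWOGA of [8]. At step $m$ it takes an element $f^{(m)}\in K$ with the largest residual, chooses $\varphi_m$ by a weak greedy step for that residual, and applies the orthogonal projection $P_m$ onto the span of $\varphi_1,\dots,\varphi_m$.

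For constant $t$ this algorithm converges on every compact set. Indeed, $P_m$ tends to a projection $P$ uniformly on $K$. Let $f$ be a limit point of $\{f^{(m)}\}$. Then $f-Pf$ is orthogonal to all $\varphi_m$, and the selection rule forces $\|f-Pf\|_{\mathcal D}=0$. So the largest residual tends to zero. The restriction (2) therefore comes from requiring an expansion (1), whose coefficients are never revised.
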